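\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Qp}{\mathcal{Q}_+^n}
\newcommand{\cM}{c_{MAX}}

\title{Convergence of a family of robust Kalman filters for small tolerance: a short proof and a corrected bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the $\tau$-divergence robust Kalman filters, $0\le\tau\le1$, converge when the model is reachable and observable and the tolerance is small. Zorzi stated this result with a bound on the tolerance that is computed from a constant $\phi_N$. We prove his statement, with a geometric rate, when $\phi_N$ is replaced by $\phi_N/2$. A correction is unavoidable: we give a four-dimensional model that satisfies the original bound and has a covariance orbit of period two. Moreover, for each $\tau$, no factor larger than $1/2$ is valid for all models.
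\end{abstract}

\section{Introduction}
A robust Kalman filter guards against modeling errors by optimizing, at each step, against the worst model in a ball around the nominal one. Levy and Nikoukhah \cite{LN} defined the ball by relative entropy. Zorzi \cite{Zfam} extended their filter to a family of divergences indexed by $\tau\in[0,1]$. The radius $c$ of the ball is called the tolerance. The error covariance follows a Riccati iteration with a distortion term, and this term depends on the covariance itself.

This paper concerns the main theorem of \cite{Z}, numbered 4.1 there. It asserts that, for a reachable and observable model and $0<c\le\cM(\phi_N)$, the covariance converges to a unique limit and the limiting filter is stable. The constant $\phi_N$ is only required to keep two Gramians positive definite. The values that do so, which we call \emph{admissible}, form an interval $(0,\phi_N^*)$. We prove the following.
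\begin{itemize}
\item All conclusions of the theorem hold, for every $\tau\in[0,1]$ and every positive definite initial covariance, if $\phi_N<\phi_N^*/2$ (Theorem \ref{main}). This proves the theorem in full if it is read as a statement about a suitable admissible $\phi_N$.
\item The theorem is false if it is read as a statement about every admissible $\phi_N$, which is how \cite[Remark 3.1 and Section 5]{Z} uses it. For no $\tau$ can the factor $1/2$ be replaced by a larger constant (Section \ref{sec_ex}).
\end{itemize}
Thus we do not obtain the whole range of tolerances claimed in \cite{Z}, and no proof can.

The contraction approach to Riccati iterations goes back to Bougerol \cite{Bou}; see \cite{LL,GQ} for Thompson's metric. Levy and Zorzi \cite{LZ} applied it to the risk sensitive filter by downsampling the model in Krein space. That construction was carried over to the robust filter in \cite{ZL} for $\tau=0$, and in \cite{Z} for all $\tau$. We know of no other argument for the theorem. These two papers show that the $N$-step map is a contraction when the distortion terms are held fixed. However, the distortion terms change with time and from one solution to another, so convergence does not follow.

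Our proof uses no Krein space, no downsampled model and no contraction theorem for Riccati maps. We write the inverse covariance as the value of a least-squares problem, which is classical \cite{W,HSK}. We then insert the minimizer for one solution into the problem for another. The only further input is a Lipschitz bound on the distortion, which is the step missing from \cite{ZL,Z}. The resulting condition is of small-gain type, as for monotone systems under negative feedback \cite{AS}. The idea of bounding the distortion by comparison with the ordinary Kalman filter comes from \cite{ZL,Z}; we include its short proof.

Section \ref{sec_T} collects the facts that we need about Thompson's metric. Section \ref{sec_con} describes the filters and proves the contraction estimate, and Section \ref{sec_tol} deduces the theorem. The counterexamples are in Section \ref{sec_ex}. Section \ref{sec_RS} treats a risk sensitive variant, and Section \ref{sec_end} concludes.

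\emph{Notation.} $\Qp$ is the cone of positive definite $n\times n$ matrices, and $\le$ is the positive semidefinite order. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_n(P)$ for the least eigenvalue of $P\ge0$. Scalar functions act on symmetric matrices through their eigenvalues. Statement numbers in \cite{Z} refer to the arXiv version.

\section{Thompson's part metric and matrix inequalities}\label{sec_T}
For $X,X'\in\Qp$, Thompson's distance is $d_T(X,X')=\log\lambda$, where $\lambda$ is the least number such that $\lambda^{-1}X\le X'\le\lambda X$. This metric is complete, induces the usual topology, and is unchanged when both matrices are inverted \cite{T}.

We use two textbook facts about matrices $0\le X\le X'$ \cite[Corollary III.2.3 and Theorem V.1.9]{Bha}. Each ordered eigenvalue of $X$ is at most the corresponding one of $X'$ (Weyl). Also, $X^s\le X'^s$ for $0\le s\le1$ (L\"owner--Heinz).

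\begin{lemma}\label{elem}
If $X,X'\in\Qp$ and $\lambda^{-1}X\le X'\le\lambda X$, then
\[\|X'^{-1/2}(X-X')X^{-1/2}\|\le\lambda^{1/2}-\lambda^{-1/2}.\]
\end{lemma}
\begin{proof}
The matrix is $Z-Z^{-T}$ with $Z=X'^{-1/2}X^{1/2}$. Its singular values are $|s-s^{-1}|$, where $s$ runs over the singular values of $Z$. These lie in $[\lambda^{-1/2},\lambda^{1/2}]$.
\end{proof}

\section{Contraction estimate for the robust Kalman filters}\label{sec_con}
The nominal model is
\begin{equation}\label{model}
x_{k+1}=Ax_k+Bv_k,\qquad y_k=Cx_k+Dv_k,
\end{equation}
where $x_k\in\mathbb R^n$ and $v_k$ is normalized white Gaussian noise. As in \cite{Z}, we assume throughout that $BD^T=0$, $DD^T>0$, $(A,B)$ is reachable and $(A,C)$ is observable. Put $S=C^T(DD^T)^{-1}C$. For $V\ge0$ the ordinary Riccati map is
\begin{equation}\label{ric}
\begin{split}
r(V)&=A(I+VS)^{-1}VA^T+BB^T\\
&=\min_G\,\{(A-GC)V(A-GC)^T+GDD^TG^T+BB^T\}.
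\end{split}
\end{equation}
The minimum is attained at the gain $G(V)=AVC^T(CVC^T+DD^T)^{-1}$. The second expression shows that $r$ preserves order.

To treat all $\tau$ together, let $\nu=1/(1-\tau)\in[1,\infty]$. For $0\le u<\nu$ set
\[
E_\nu(u)=(1-u/\nu)^\nu,\qquad \eta(u)=\int_0^u s\,(1-s/\nu)^{-\nu-1}\,ds .
\]
Formulas with $\nu=\infty$ are read as limits, so that $E_\infty(u)=e^{-u}$. The function $\eta$ increases from $0$ to $\infty$. The function $\gamma_\tau$ of \cite[(3.7)]{Z} is
\[\gamma_\tau(P,\theta)=\tr\eta(\theta P),\]
as one checks by differentiation. For $c>0$ and nonzero $P\ge0$, let $\theta(P)\in(0,\nu/\|P\|)$ be the unique solution of $\gamma_\tau(P,\theta)=c$. The robust filter starts from $V_0\in\Qp$ and uses the gains $G_k=G(V_k)$, where
\begin{equation}\label{iter}
P_{k+1}=r(V_k),\qquad V_{k+1}=P_{k+1}\,E_\nu\big(\theta(P_{k+1})P_{k+1}\big)^{-1}.
\end{equation}
This is \cite[(3.3)--(3.8)]{Z}, because $Lg(L^TL)L^T=Pg(P)$ when $P=LL^T$. Reachability implies that $[A\ B]$ has full row rank, so all $P_k$ and $V_k$ are positive definite.

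Define
\begin{equation}\label{f}
f_\nu(\theta,d)=\frac{1-E_\nu(\theta d)}{d}=\int_0^\theta(1-sd/\nu)^{\nu-1}\,ds .
\end{equation}
This function is positive, increasing in $\theta$ and nonincreasing in $d$, and $f_\nu(\theta,0)=\theta$. For $k\ge1$ we have
\[
V_k^{-1}=P_k^{-1}-\Phi(P_k),\qquad\text{where }\ \Phi(P)=f_\nu(\theta(P),P)>0 .
\]
In particular $V_k>P_k$. The next lemma controls how the distortion $\Phi$ varies.

\begin{lemma}\label{lip}
Let $P,P'\in\Qp$, $\lambda=e^{d_T(P,P')}$ and $\varepsilon=\lambda^{1/2}-\lambda^{-1/2}$. Then
\[\|\Phi(P)-\Phi(P')\|\le\varepsilon\sqrt{\|\Phi(P)\|\,\|\Phi(P')\|}.\]
\end{lemma}
\begin{proof}
Since $P'/\lambda\le P$, Weyl's inequality gives $\gamma_\tau(P',\theta(P)/\lambda)\le c$. Hence $\theta(P)/\lambda\le\theta(P')$, and by symmetry
\begin{equation}\label{theta}
\lambda^{-1}\le\theta(P')/\theta(P)\le\lambda .
\end{equation}
It is therefore enough to prove the following claim for every $\nu\in[1,\infty]$. If $\theta,\theta'>0$ satisfy $\lambda^{-1}\le\theta'/\theta\le\lambda$, $\theta\|P\|<\nu$ and $\theta'\|P'\|<\nu$, then $F=f_\nu(\theta,P)$ and $F'=f_\nu(\theta',P')$ satisfy
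\begin{equation}\label{claim}
\|F-F'\|\le\varepsilon\sqrt{\|F\|\,\|F'\|}.
\end{equation}

First let $1\le\nu\le2$. By the integral in (\ref{f}) and the L\"owner--Heinz inequality, $f_\nu(\theta,\cdot)$ reverses the order of matrices. Thus
\[F'\ge f_\nu(\theta/\lambda,P')\ge f_\nu(\theta/\lambda,\lambda P)=F/\lambda .\]
Likewise $F\ge F'/\lambda$. Lemma \ref{elem}, applied to $F$ and $F'$, gives (\ref{claim}).

Next we pass from $\nu$ to $2\nu$. Put $Y=E_\nu(\theta P)=I-PF$. Since $E_{2\nu}(2u)=E_\nu(u)^2$, doubling is a Newton--Schulz step:
\[F_+:=f_{2\nu}(2\theta,P)=F(I+Y)=2F-FPF .\]
Both $F$ and $Y$ are positive nonincreasing functions of $P$, so $\|F_+\|=\|F\|(1+\|Y\|)$. Define $Y'$ and $F_+'$ in the same way. Then
\[F_+-F_+'=(F-F')Y+Y'(F-F')-F'(P-P')F .\]
For a unit vector $x$ put $a=x^TYx$ and $a'=x^TY'x$, which lie in $[0,1]$. We have
\[\|Yx\|^2\le\|Y\|\,a,\qquad \|P^{1/2}Fx\|^2=x^TF(I-Y)x\le\|F\|(1-a),\]
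and the same holds with primes. Bound the first two terms of $F_+-F_+'$ by (\ref{claim}), and the third by Lemma \ref{elem} for $P$ and $P'$. This gives
\begin{align*}
|x^T(F_+-F_+')x|&\le\varepsilon\sqrt{\|F\|\|F'\|}\,\Big(\sqrt{\|Y\|\,a}+\sqrt{a'\,\|Y'\|}+\sqrt{(1-a')(1-a)}\Big)\\
&\le\varepsilon\sqrt{\|F\|\|F'\|}\,\sqrt{(1+\|Y\|)(1+\|Y'\|)}=\varepsilon\sqrt{\|F_+\|\|F_+'\|},
\end{align*}
where the second inequality is Cauchy--Schwarz. As $F_+-F_+'$ is symmetric, the claim holds for $2\nu$. It therefore holds for all finite $\nu\ge1$, and for $\nu=\infty$ by taking the limit.
\end{proof}

Fix $N\ge n$. Let $\phi_N^*$ be the largest constant such that
\begin{equation}\label{obs}
\phi_N^*\sum_{t=0}^{N-1}\|x_t\|^2\le\sum_{t=0}^{N-1}\big(\|v_t\|^2+x_t^TSx_t\big)
\end{equation}
along every deterministic path $x_{t+1}=Ax_t+Bv_t$. By observability, the right side is a positive definite form in $(x_0,v_0,\dots,v_{N-1})$. Hence $\phi_N^*>0$.

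\begin{proposition}\label{contr}
Let $0<\phi<\phi_N^*/2$, $\mu>0$ and $k\ge1$. Let $P_t$ and $P_t'$ be two solutions of (\ref{iter}) such that $P_t,P_t'\ge\mu I$ and $\Phi(P_t),\Phi(P_t')\le\phi I$ for $k\le t<k+N$. Then $\delta_t=e^{d_T(P_t,P_t')}-1$ satisfies
\[
\delta_{k+N}\le\rho\max_{k\le t<k+N}\delta_t,\qquad\text{where }\ \rho=\frac{1+\mu\phi}{1+\mu(\phi_N^*-\phi)}<1 .
\]
\end{proposition}
\begin{proof}
If $H>0$ and $M$ has full row rank, then $\min\{w^THw:Mw=\xi\}=\xi^T(MH^{-1}M^T)^{-1}\xi$. With $M=[A\ B]$ this gives
\[
\xi^TP_{t+1}^{-1}\xi=\min_{Ax+Bv=\xi}\big\{x^TP_t^{-1}x+\|v\|^2+x^T(S-\Phi(P_t))x\big\}.
\]
Using this identity $N$ times, we obtain
\begin{equation}\label{ls}
\xi^TP_{k+N}^{-1}\xi=\min\Big\{x_k^TP_k^{-1}x_k+\sum_{t=k}^{k+N-1}\big(\|v_t\|^2+x_t^T(S-\Phi(P_t))x_t\big)\Big\},
\end{equation}
where the minimum is over all paths that end at $x_{k+N}=\xi$.

Take a minimizing path, and put $a=x_k^TP_k^{-1}x_k$ and $b=\sum_{t=k}^{k+N-1}\|x_t\|^2$. By (\ref{obs}),
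\[\xi^TP_{k+N}^{-1}\xi\ge a+(\phi_N^*-\phi)b .\]
Let $\delta=\max_{k\le t<k+N}\delta_t$. Then $P_k'^{-1}\le(1+\delta)P_k^{-1}$. Also $\|\Phi(P_t)-\Phi(P_t')\|\le\delta\phi$ by Lemma \ref{lip}, since $\varepsilon\le\lambda-1$. Inserting the same path into (\ref{ls}) for the primed solution gives
\[\xi^TP_{k+N}'^{-1}\xi\le\xi^TP_{k+N}^{-1}\xi+\delta(a+\phi b).\]
Finally, $\mu a\le b$, and this rearranges to $a+\phi b\le\rho\,(a+(\phi_N^*-\phi)b)$. Therefore $P_{k+N}'^{-1}\le(1+\rho\delta)P_{k+N}^{-1}$. Exchanging the two solutions completes the proof.
\end{proof}

\section{A range of the tolerance that guarantees convergence}\label{sec_tol}
We first recall the bound of \cite{Z}. Let $\bar P_0=BB^T$ and $\bar P_{j+1}=r(\bar P_j)$. Fix an integer $q>0$ and put $\bar\sigma=\sigma_n(\bar P_q)$. For $\phi>0$, the solution of $f_\nu(\bar\theta,\bar\sigma)=\phi$ is
\[
\bar\theta(\phi)=\frac{1-(1-\bar\sigma\phi)^{1-\tau}}{(1-\tau)\bar\sigma}\quad(\tau<1),\qquad
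\bar\theta(\phi)=\frac{-\log(1-\bar\sigma\phi)}{\bar\sigma}\quad(\tau=1),
\]
with $\bar\theta(\phi)=\phi$ if $\bar\sigma=0$. Set
\[\cM(\phi)=\gamma_\tau\big(\bar P_q,\bar\theta(\phi)\big)>0 .\]
Whenever we write $\cM(\phi)$ we assume that it is defined, that is, $\bar\sigma\phi<1$ and $\bar\theta(\phi)\|\bar P_q\|<\nu$. This holds for all small $\phi$, and it remains true when $\phi$ decreases.

\begin{theorem}\label{main}
Let model (\ref{model}) be reachable and observable, with $BD^T=0$ and $DD^T>0$. Let $\tau\in[0,1]$, $N\ge n$ and $q>0$, and suppose that
\[0<\phi<\phi_N^*/2,\qquad 0<c\le\cM(\phi).\]
Then iteration (\ref{iter}) has exactly one fixed point $P\in\Qp$, and $P_k\to P$ geometrically for every $V_0\in\Qp$. The gains $G_k$ converge to a matrix $G$ for which $A-GC$ is stable.
\end{theorem}
\begin{proof}
For $k\ge1$ we have $P_k\ge BB^T$ and $P_{k+1}=r(V_k)\ge r(P_k)$. By induction on $j$, $P_k\ge\bar P_j$ whenever $k>j$. The first line of (\ref{ric}) gives
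\[\ker r(V)=\{x: B^Tx=0,\ VA^Tx=0\}.\]
Hence $\ker\bar P_{n-1}=\bigcap_{0\le i<n}\ker B^T(A^T)^i$, which is zero by reachability. So $P_k\ge\mu I$ for $k\ge n$, with $\mu=\sigma_n(\bar P_{n-1})>0$.

For $k>q$, Weyl's inequality gives $\gamma_\tau(\bar P_q,\theta(P_k))\le c\le\cM(\phi)$. Thus $\theta(P_k)\le\bar\theta(\phi)$, and
\[\|\Phi(P_k)\|\le f_\nu(\theta(P_k),\bar\sigma)\le f_\nu(\bar\theta(\phi),\bar\sigma)=\phi .\]

Proposition \ref{contr} now applies to any two solutions, for all $k\ge\max(n,q+1)$. It yields $d_T(P_k,P_k')=O(\rho^{k/N})$. The choice $P_k'=P_{k+1}$ shows that $P_k$ is a Cauchy sequence, and that it converges geometrically to some $P\in\Qp$. The iteration is continuous by (\ref{theta}), so $P$ is a fixed point. All solutions have the same limit, and every fixed point gives a constant solution. Hence $P$ is unique.

By continuity, $V_k\to V>P$ and $G_k\to G=G(V)$. By (\ref{ric}),
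\[V>P=r(V)\ge(A-GC)V(A-GC)^T .\]
This strict Lyapunov inequality shows that $A-GC$ is stable.
\end{proof}

The following remark is not needed for the proof. It identifies our constant with the one in \cite{Z}.

\begin{remark}\label{adm}
The admissible values of $\phi_N$ are exactly those in $(0,\phi_N^*)$. Thus Theorem \ref{main} applies with $\phi=\phi_N/2$ for every admissible $\phi_N$.

To see this, stack the inputs of a path of length $N$ into a vector $\mathbf v$. Write the stacked states as $\mathcal O^Rx_0+\mathcal L\mathbf v$, and the stacked vectors $Cx_t$ as $\mathcal Ox_0+\mathcal H\mathbf v$. Let $\mathcal R$ be the $N$-step reachability matrix and $R=I_N\otimes DD^T$. Put
\[
M=I+\mathcal H^TR^{-1}\mathcal H,\qquad K=(R+\mathcal H\mathcal H^T)^{-1},\qquad
\mathcal J=\mathcal O^R-\mathcal L\mathcal H^TK\mathcal O .
\]
In \cite[Proposition 3.1]{Z} it is required that $0<\phi_N<1/\|\mathcal LM^{-1}\mathcal L^T\|$, which means $M-\phi_N\mathcal L^T\mathcal L>0$. It is also required that
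\[
\Omega_{\bar\Phi}=\mathcal O^TK\mathcal O-\mathcal J^T(\bar\Phi^{-1}-\mathcal LM^{-1}\mathcal L^T)^{-1}\mathcal J,\qquad
W_{\bar\Phi}=\mathcal R(M-\mathcal L^T\bar\Phi\mathcal L)^{-1}\mathcal R^T
\]
be positive definite for $0\le\bar\Phi\le\phi_NI$, with singular $\bar\Phi$ covered by continuity.

Set $w=\mathbf v+\mathcal H^TK\mathcal Ox_0$. The right side of (\ref{obs}), minus the $\bar\Phi$-weighted square of the stacked states, equals
\[
x_0^T\mathcal O^TK\mathcal Ox_0+w^TMw-(\mathcal Jx_0+\mathcal Lw)^T\bar\Phi(\mathcal Jx_0+\mathcal Lw).
\]
The $w$-block of this form is $M-\mathcal L^T\bar\Phi\mathcal L$, and the Schur complement of that block is $\Omega_{\bar\Phi}$. If the block is positive definite, then so is $W_{\bar\Phi}$, by reachability. The form decreases as $\bar\Phi$ increases. So the requirements say precisely that it is positive definite at $\bar\Phi=\phi_NI$, which means $\phi_N<\phi_N^*$.
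\end{remark}

\section{Examples}\label{sec_ex}
We now show that Theorem \ref{main} does not extend to all admissible values. In this section $C=I$ and $DD^T=I$, and $B$ and $D$ act on separate noise components. Then $S=I$, and (\ref{obs}) gives $\phi_N^*=1$ for every $N$. Both examples use a weighted shift,
\begin{equation}\label{shift}
Ae_i=w_i^{-1/2}e_{i+1}\quad(1\le i\le\ell),\qquad Ae_{\ell+1}=0,\qquad BB^T=e_1e_1^T,
\end{equation}
where the $e_i$ are coordinate vectors and $w_i>0$. This model is reachable and observable. If $P_k^{-1}=\diag(z_1,\dots,z_{\ell+1})$ and $\theta=\theta(P_k)$, then $P_{k+1}^{-1}$ is diagonal with entries
\begin{equation}\label{chain}
z_1^+=1,\qquad z_{i+1}^+=w_i\,g_\theta(z_i),\qquad\text{where }\ g_\theta(z)=z+1-f_\nu(\theta,1/z).
\end{equation}

\begin{proposition}\label{four}
Let $\tau=0$. There are a reachable and observable model with $n=4$ and a tolerance $c\in(0,50)$ for which (\ref{iter}) has an orbit of period two. For this model, for all $N\ge4$ and $q\ge3$, every $\phi_N\in[0.99,1)$ is admissible and satisfies $94<\cM(\phi_N)<\infty$.
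\end{proposition}
\begin{proof}
Here $g_\theta(z)=z+1-\theta$ and $\eta(u)=u/(1-u)+\log(1-u)$. Take $\ell=3$ and $(w_1,w_2,w_3)=(10,\,0.1,\,w)$, with $w$ to be chosen. Define
\[
P^{-1}=\diag(1,\ 12,\ 1.12,\ 1.41w),\qquad P'^{-1}=\diag(1,\ 11,\ 1.21,\ 1.22w).
\]
The update (\ref{chain}) sends $P$ to $P'$ if $\theta=0.9$, and it sends $P'$ to $P$ if $\theta=0.8$. We therefore need $\gamma_0(P,0.9)=\gamma_0(P',0.8)$. With $s=0.8/(1.22w)$,
\[
0.9\,P=\diag\Big(\frac9{10},\frac3{40},\frac{45}{56},\frac{183}{188}\,s\Big),\qquad
0.8\,P'=\diag\Big(\frac45,\frac4{55},\frac{80}{121},\,s\Big).
\]
Each of the first three entries on the left exceeds its counterpart on the right. So $\gamma_0(P,0.9)-\gamma_0(P',0.8)$ is positive for small $s$. It tends to $-\infty$ as $s\uparrow1$, and hence vanishes at some $s\in(0,1)$. This fixes $w$, and we let $c$ be the common value.

Now $\theta(P)=0.9$ and $\theta(P')=0.8$. The solution that starts from $V_0=(P'^{-1}-0.8I)^{-1}>0$ is $P,P',P,P',\dots$. Since $\eta(u)\le u/(1-u)$,
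\[c\le9+\frac3{37}+\frac{45}{11}+\frac{183}5<50 .\]

For $q\ge3$ we have $\bar P_q^{-1}=\diag(1,\,20,\,2.1,\,3.1w)$. Since $w>0.8/1.22$, it follows that $\|\bar P_q\|=1$. Hence $\cM(\phi_N)=\tr\eta(\phi_N\bar P_q)$ is finite for every $\phi_N<1$. For $\phi_N\ge0.99$ it is at least $\eta(0.99)=99-\log100>94$. Admissibility follows from Remark \ref{adm}.
\end{proof}

Numerically, $w\approx0.692$ and $c\approx18.6$. Longer shifts show that the factor $1/2$ is optimal for every member of the family.

\begin{proposition}\label{sharp}
Let $\tau\in[0,1]$ and $1/2<\kappa<1$. There are a reachable and observable model and a tolerance $c>0$ for which (\ref{iter}) has an orbit of period two, although for all $N\ge n$ and $q>0$ one has $c=\cM(\phi)$ for some $\phi<\kappa\phi_N^*$.
\end{proposition}
\begin{proof}
We construct an orbit on which $\theta$ alternates between $\beta=1/2$ and a fixed $\alpha\in(1/2,\kappa)$. Since $\alpha(1-\alpha)<\beta(1-\beta)$, we can choose $\omega>1$ such that
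\[
\chi_\infty:=\frac{\alpha\,(1-\alpha+(1-\beta)/\omega)}{\beta\,(1-\beta+(1-\alpha)/\omega)}<1 .
\]
Let $\ell$ be odd. For $i<\ell$, take $w_i=\omega$ if $i$ is odd and $w_i=1/\omega$ if $i$ is even. The weight $w_\ell$ is chosen below. Define
\[
z_1=z_1'=1,\qquad z_{i+1}'=w_i\,g_\alpha(z_i),\qquad z_{i+1}=w_i\,g_\beta(z_i')\qquad(1\le i\le\ell).
\]
For odd $i<\ell$ this gives
\[
z_{i+2}-z_i=1-f_\nu(\alpha,1/z_i)+\big(1-f_\nu(\beta,1/z_{i+1}')\big)/\omega ,
\]
and the same holds with $(z,\alpha)$ and $(z',\beta)$ exchanged. We have $f_\nu(\theta,d)\le\theta<1$ for $\theta\in\{\alpha,\beta\}$. So, for $i\le\ell$, the numbers $z_i$ and $z_i'$ are well defined, are at least $1$, and grow at least linearly in $i$. The displayed increments therefore tend to $1-\alpha+(1-\beta)/\omega$, and the primed ones tend to $1-\beta+(1-\alpha)/\omega$. Consequently
\[
\chi:=\frac{\alpha/z_{\ell+1}}{\beta/z_{\ell+1}'}=\frac{\alpha\,g_\alpha(z_\ell)}{\beta\,g_\beta(z_\ell')}\longrightarrow\chi_\infty\qquad(\ell\to\infty).
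\]
Fix $\ell$ with $\chi<1$. By the choice of $w_\ell$, we can give $s=\beta/z_{\ell+1}'$ any value in $(0,\nu)$.

Add to (\ref{shift}) one decoupled state, with zero dynamics and its own noise of variance $u/\alpha$, where $0<u<\nu$. The model is still reachable, and we keep $C=DD^T=I$. Put
\[P=\diag(u/\alpha,1/z_1,\dots,1/z_{\ell+1}),\qquad P'=\diag(u/\alpha,1/z_1',\dots,1/z_{\ell+1}').\]
These matrices form an orbit of period two if $\theta(P)=\alpha$ and $\theta(P')=\beta$, that is, if
\begin{equation}\label{bal}
c=\eta(u)+\Gamma+\eta(\chi s)=\eta(\beta u/\alpha)+\Gamma'+\eta(s).
\end{equation}
Here $\Gamma=\sum_{i\le\ell}\eta(\alpha/z_i)$ and $\Gamma'=\sum_{i\le\ell}\eta(\beta/z_i')$ do not depend on $u$ or $s$.

For fixed $h\in(0,1)$ we have $\eta(hu)/\eta(u)\to0$ as $u\uparrow\nu$. Indeed, the numerator is bounded if $\nu<\infty$, and $\eta(u)=e^u(u-1)+1$ if $\nu=\infty$. Hence $\eta(s)-\eta(\chi s)$ takes every positive value, and (\ref{bal}) can be solved for $s$ and $c$ when $u$ is close to $\nu$. As $u\uparrow\nu$, these solutions satisfy $\eta(s)-\eta(\chi s)\sim\eta(u)$. So $s\to\nu$, $\eta(\chi s)=o(\eta(u))$ and $c\sim\eta(u)$.

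We can therefore fix $u$ so close to $\nu$ that either $\kappa u/\alpha\ge\nu$ or $\eta(\kappa u/\alpha)>c$. Since $u/\alpha$ is an eigenvalue of $\bar P_q$, in both cases $\theta(\bar P_q)<\kappa$. Put $\phi=f_\nu(\theta(\bar P_q),\bar\sigma)$. Then $\phi<\kappa=\kappa\phi_N^*$ and $\cM(\phi)=c$.
\end{proof}

These examples concern bounds that are valid for all models. A particular filter, such as those simulated in \cite[Section 5]{Z}, may well converge beyond the range of Theorem \ref{main}.

\section{Convergence of the risk sensitive filter with $\tau=1$}\label{sec_RS}
The risk sensitive filters of \cite{Zfam} are obtained from (\ref{iter}) by replacing $\theta(P_{k+1})$ with a constant $\theta>0$. For $\tau=1$ this iteration is defined on all of $\Qp$. Our argument gives \cite[Theorem 6.1]{Z} with the same halving of $\phi_N$. We make no claim about the rest of the range stated there.

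\begin{theorem}
Let the model, $N$ and $q$ be as in Theorem \ref{main}, and let $\tau=1$. Suppose that $0<\phi<\phi_N^*/2$, $\bar\sigma\phi<1$ and $0<\theta\le\bar\theta(\phi)$. Then the conclusions of Theorem \ref{main} hold for the risk sensitive filter with parameter $\theta$.
\end{theorem}
\begin{proof}
The distortion is now $\Phi(P)=f_\infty(\theta,P)$. It satisfies the bound of Lemma \ref{lip}, by (\ref{claim}) with $\theta'=\theta$. The inequality $\theta\le\bar\theta(\phi)$ holds by assumption. The proofs of Proposition \ref{contr} and Theorem \ref{main} are otherwise unchanged.
\end{proof}

\section{Conclusions}\label{sec_end}
For reachable and observable models, convergence of the robust filters at small tolerance follows from a least-squares formula and one Lipschitz bound. The margin $\phi_N^*$ in (\ref{obs}) has to absorb both the size of the distortion and its variation between solutions. Each costs at most $\phi$, which leads to the condition $2\phi<\phi_N^*$. The bound of \cite{Z} accounts only for the size, and the periodic orbits above show that the variation cannot be neglected.

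\begin{thebibliography}{99}
\bibitem{AS} D. Angeli and E. D. Sontag, \emph{Monotone control systems}, IEEE Trans. Automat. Control, 48 (2003), pp. 1684--1698.
\bibitem{Bha} R. Bhatia, \emph{Matrix Analysis}, Springer, New York, 1997.
\bibitem{Bou} P. Bougerol, \emph{Kalman filtering with random coefficients and contractions}, SIAM J. Control Optim., 31 (1993), pp. 942--959.
\bibitem{GQ} S. Gaubert and Z. Qu, \emph{The contraction rate in Thompson's part metric of order-preserving flows on a cone -- application to generalized Riccati equations}, J. Differential Equations, 256 (2014), pp. 2902--2948.
\bibitem{HSK} B. Hassibi, A. H. Sayed and T. Kailath, \emph{Indefinite-Quadratic Estimation and Control}, SIAM, Philadelphia, 1999.
\bibitem{LL} H. Lee and Y. Lim, \emph{Invariant metrics, contractions and nonlinear matrix equations}, Nonlinearity, 21 (2008), pp. 857--878.
\bibitem{LN} B. C. Levy and R. Nikoukhah, \emph{Robust state space filtering under incremental model perturbations subject to a relative entropy tolerance}, IEEE Trans. Automat. Control, 58 (2013), pp. 682--695.
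\bibitem{LZ} B. C. Levy and M. Zorzi, \emph{A contraction analysis of the convergence of risk-sensitive filters}, SIAM J. Control Optim., 54 (2016), pp. 2154--2173.
\bibitem{T} A. C. Thompson, \emph{On certain contraction mappings in a partially ordered vector space}, Proc. Amer. Math. Soc., 14 (1963), pp. 438--443.
\bibitem{W} P. Whittle, \emph{Risk-Sensitive Optimal Control}, Wiley, Chichester, 1990.
\bibitem{Zfam} M. Zorzi, \emph{Robust Kalman filtering under model perturbations}, IEEE Trans. Automat. Control, 62 (2017); arXiv:1508.01906.
\bibitem{Z} M. Zorzi, \emph{Convergence analysis of a family of robust Kalman filters based on the contraction principle}, SIAM J. Control Optim., 55 (2017); arXiv:1705.05286.
\bibitem{ZL} M. Zorzi and B. C. Levy, \emph{On the convergence of a risk sensitive like filter}, in Proc. 54th IEEE Conference on Decision and Control, 2015; arXiv:1503.07336.
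\end{thebibliography}

\end{document}
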